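# Pareto Optimal Graph Labeling with Three-Valued Terms Captures Every NP Search Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recently proposed greedy pattern finds solutions that are both max-ordering optimal and Pareto optimal. We ask how far this guarantee extends in polynomial time, for graph labeling with a fixed finite family of unary and pairwise terms. For two-valued terms the pattern is best possible: either it can be run in polynomial time, or Pareto optimality is NP-hard to attain. With three values, every NP search problem occurs. For each such problem, we construct eleven functions with values in {0, 1, 2} for which finding a Pareto optimal labeling of an arbitrary graph is polynomial-time equivalent to that problem. The label set is finite and depends on the problem. The equivalence persists if max-ordering optimality is also required. We draw two consequences. First, if P ≠ NP, some families have intermediate complexity, and tractability is undecidable. Second, an algorithm that is correct for all families and polynomial for each tractable one exists if and only if propositional logic has a p-optimal proof system.

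**Keywords** Multicriteria optimization · Pareto optimality · Graph labeling · Constraint satisfaction · Computational complexity

## 1 Introduction

The mutex watershed [2] and the Malmberg–Ciesielski algorithm [3] were recently identified as instances of one greedy pattern [1]. This pattern solves a sequence of constraint satisfaction problems (CSPs) and returns a solution that is max-ordering optimal and Pareto optimal. It is efficient whenever those CSPs are. We ask whether the pattern, or some extension of it, covers all problems for which this guarantee can be achieved efficiently.

There is reason to expect a positive answer. For a fixed finite set of relations on a finite domain, the CSP is either polynomial or NP-complete, according to a decidable criterion [4, 5]. A single combination of relaxations solves all cases that meet this criterion [7]. Minimizing a sum of finite-valued terms has a similar classification [6].

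We show that Pareto optimality behaves differently. Every NP search problem is polynomial-time equivalent to finding a Pareto optimal labeling for some fixed finite family of terms, with no restriction on the input graph. Three values per term suffice, whereas two values give a dichotomy.

The closest earlier result is due to Feder and Vardi [8], with a detailed proof by Barsukov and Madelaine [9]. It states that a logical extension of CSPs represents every NP problem, provided that constraints may test whether two *vertices* are distinct. We borrow from that work the simulation of an oblivious machine on the part of a grid connected to an origin. Dichotomy is also known to fail for infinite label sets [10], and Larrauri [11] used tilings to reduce total NP search problems to rounding problems for promise CSPs. Our setting has no test of vertex identity, no infinite label set and no promise. The new idea is that the choice between incomparable cost vectors lets the solver test the geometry of the graph.

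Sections 2–4 contain the definitions and main results. In Sections 5 and 6, we apply the construction to particular search problems and obtain limits on any extension of the pattern.

## 2 Multicriteria Graph Labeling

A *family* Γ consists of a finite label set D and finitely many functions D → ℕ and D² → ℕ. An *instance* consists of a finite vertex set V and a list of *terms*. Each term applies a function of Γ to a vertex or an ordered pair of vertices. The second vertex of a pairwise term is its *head*. The solutions are all labelings ℓ : V → D, and each term is a criterion to be minimized.

### 2.1 Optimality Concepts

We use the standard notions [1, 12]. Write ℓ′ ≤ ℓ if no term is larger under ℓ′ than under ℓ.

**Definition 2.1** A labeling ℓ is *Pareto optimal* if every ℓ′ ≤ ℓ gives all terms the same values as ℓ. It is *max-ordering optimal* if it minimizes the largest value of a term. It is *Lex-MO optimal* if its list of values, sorted in non-increasing order, is lexicographically least.

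Pareto(Γ) is the problem of finding a Pareto optimal labeling of a given instance. MaxPareto(Γ) asks for a labeling that is also max-ordering optimal. In both problems Γ is fixed. All reductions are polynomial-time Turing reductions, and they must work whichever correct answers the oracle gives.

### 2.2 The Greedy Pattern

Algorithm 1 is the version of the pattern that solves MaxPareto(Γ) [1, Theorems 4.1 and 4.2]. It has one constraint "f ≠ v" for each term f and each value v attained by f.

**Algorithm 1:** The greedy pattern of [1]

```
Start with no accepted constraints.
foreach constraint "f ≠ v", by decreasing v, with ties in any order do
    if it is satisfiable together with the accepted constraints then
        accept it
Return a labeling that satisfies the accepted constraints.
```

### 2.3 Two Cases with a Dichotomy

The CSP dichotomy theorem [4, 5] says that, for each finite set of relations on a finite domain, either the CSP is NP-complete or a solution can be found or ruled out in polynomial time. We record two direct consequences for comparison.

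**Proposition 2.1** *Let Γ be a family.*

1. *Finding a max-ordering optimal labeling is either polynomial or NP-hard.*
2. *If each function of Γ takes at most two values, then either Algorithm 1 can be run in polynomial time or Pareto(Γ) is NP-hard.*

*Proof* For each value v, deciding whether all terms can be at most v is the CSP over the relations {φ ≤ v}, φ ∈ Γ. If these finitely many CSPs are polynomial, we try each v. Otherwise a max-ordering optimal labeling decides an NP-complete problem.

For the second part, consider the CSP over the relations {φ = min φ}. A Pareto optimal labeling satisfies all its constraints whenever that is possible, so this CSP reduces to Pareto(Γ). Conversely, the first constraint that Algorithm 1 considers for a non-constant term is one of these relations. The second is infeasible if the first was accepted, and redundant otherwise. The constraint of a constant term is always infeasible. Hence this CSP suffices to run the algorithm. ∎

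## 3 Preliminaries: Search Problems and Computation Tables

An *NP relation* is a polynomial-time decidable set R of pairs (w, u) of binary words, with |u| polynomially bounded in |w|. Given w, the problem Search(R) asks for a *witness* u with (w, u) ∈ R, or for the answer "none" if there is no witness. By padding both words with a suffix 10…0 to a prescribed polynomial length, we may assume that |u| = |w|.

Let A = {▷, 0, 1, #}. An *input row* is a sequence (a₀, u₀), …, (aₘ, uₘ) in A × {0, 1} in which aᵢ = ▷ exactly when i = 0. It *spells* w ∈ {0, 1}ⁿ if a₁…aₙ₊₁ = w#. A row spells at most one word.

Let Σ be an alphabet containing A × {0, 1} and a symbol □, and let Δ : Σ³ → Σ. The *table* of an input row is given, for i ≤ m and j ≥ 0, by s(i, j) = □ when i < 0, and otherwise by

s(i, 0) = (aᵢ, uᵢ),  s(i, j+1) = Δ(s(i−2, j), s(i−1, j), s(i, j)).

The following encoding is standard; compare [8, 9].

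**Lemma 1** *From a verifier for R and its time bound, one can construct a finite alphabet Σ, a map Δ, a set of rejecting symbols in Σ, and a function T with the following properties.*

1. *T(n) > n, and T(n) is polynomially bounded and computable in time polynomial in n.*
2. *An entry s(i, j) of a table is rejecting if and only if the input row spells a word w of some length n, i = j = T(n), and (w, u₁…uₙ) ∉ R.*

*Proof* We use a one-tape machine that starts on square 0 and never moves left of it. It scans right to the first #, rewriting the input in a separate work alphabet. From then on, it treats unread input symbols as empty squares.

The machine marks off a segment of length polynomial in n and simulates each step of the verifier by one full sweep of that segment. It continues sweeping until the time bound is reached. It then halts on square 0, accepting or rejecting. The total time T(n) depends only on n and exceeds n.

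Let a symbol of Σ describe a tape square, together with the state if the machine is on that square. The symbols (▷, u) carry the initial state, and negative squares contain □. Let Δ be the local transition rule, with the state erased one step after halting. The rejecting symbols are those carrying the rejecting state.

Extend the input row by infinitely many copies of (0, 0). By induction on j, the entry s(i, j) describes square i − j at time j. If the row contains no #, the machine never halts. Otherwise it halts on square 0 at time T(n), which is the entry (T(n), T(n)). ∎

## 4 Proposed Family of Terms

Fix an NP relation R. On a grid, a computation table can be enforced by Wang tiles [17]. The difficulty is that the same terms can be placed on any graph, where they may express a harder problem than Search(R).

We therefore let the solver choose one bit at each vertex, with incomparable costs for the two choices. If the graph has the wrong geometry, some choice of bits admits no tiling, and a trivial labeling with those bits is Pareto optimal. An instance cannot remove this choice by omitting terms, since doing so also releases the vertex from the tiling rules.

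**Ports and types.** Each label has a *type*, four *ports* W, E, S, N, and a *charge* q ∈ {0, 1, 2}⁴. The type is ⊥, *idle*, or a member of

K = {▷, 0, 1, #, side, inner, color}.

A port contains either ⊥ or the following data:

- three bits, written W₁, W₂, W₃ for port W, and likewise for the other ports;
- a *signal*, which is either *off* or consists of a *sender* in K and a content, the content being in Σ² for W, E and in Σ for S, N;
- for W and E only, a color in {1, 2, 3}.

**Labels.** Let e₁, …, e₄ be the unit vectors. The set D consists of three kinds of labels.

- A *filler* has type ⊥, arbitrary ports, and charge 2eₖ for some k.
- A *blank* has its type and all ports equal to ⊥. The blank with bit 0 has charge e₁ + e₂, and the blank with bit 1 has charge e₃ + e₄.
- A *tile* has a type other than ⊥ and no port equal to ⊥. It has bit b = 0 and charge e₁ or e₂, or bit b = 1 and charge e₃ or e₄. It satisfies (T1)–(T3).

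**(T1)** E₁ = W₂ = N₁ = S₂ = b, E₃ = S₁, N₃ = W₁, and W₃ = S₃.

**(T2)** If the tile is not *awake*, as defined below, its signals on E and N are off. If it is awake, both have its type as sender, their contents are as listed, and the content on N is not rejecting. Here (α, β) is the content on W, γ is the content on S, and u is an arbitrary bit.

| Type t | Awake when | Content on N | Content on E |
|---|---|---|---|
| ▷ | always | (t, u) | (□, □) |
| 0, 1, # | the sender on W is in A | (t, u) | (□, □) |
| side | the sender on S is ▷ or side | Δ(□, □, γ) | (□, γ) |
| inner | the sender on W is side or inner, and the sender on S is 0, 1, # or inner | Δ(α, β, γ) | (β, γ) |
| color, idle | never | | |

**(T3)** A tile of type color has bit 0 and different colors on W and E.

Changing the charge of a tile between e₁ and e₂, or between e₃ and e₄, gives another tile.

**Terms.** The family Γ_R consists of four pairwise and seven unary functions. For labels x, y and types t ∈ K, set

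- φ₁(x, y) = q₁(y) if E(x) = W(y), and 2 otherwise;
- φ₂(x, y) = q₂(y) if N(x) = S(y), and 2 otherwise;
- φ₃(x, y) = q₃(y) and φ₄(x, y) = q₄(y);
- ψₜ(x) = 0 if the type of x is t or ⊥, and 2 otherwise.

This family is computable from a verifier for R and its time bound.

### 4.1 Tilings and Challenges

Consider any instance over Γ_R. A vertex is a *cell* if it is the head of a φₖ-term for each k = 1, 2, 3, 4.

Each φ₁-term joins port E of its first vertex to port W of its head. Each φ₂-term joins N to S in the same way. The resulting equivalence classes of ports are *wires*. Two cells are linked if they have ports on a common wire, and the connected classes of cells are *components*.

A labeling is *coherent* if the ports on each wire agree and all unary terms are 0. The definitions give two properties.

**(P1)** A labeling in which no term has value 2 is coherent.

**(P2)** The value of a φₖ-term is at least the k-th coordinate of the charge at its head. Equality holds if the labeling is coherent.

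Every charge is nonzero. Thus, in every labeling, each cell is the head of a term with positive value.

**Definition 4.1** A *tiling* of a component Z assigns tiles to its cells so that their ports agree along wires and their unary terms are 0. A *challenge* is a map χ : Z → {0, 1}. A tiling *answers* χ if each cell c has bit χ(c).

Suppose that each component is labeled either by a tiling or entirely by blanks. We define the *completion* of this partial labeling. A wire that meets a cell takes its value from that cell, and all other wires take the value ⊥. Each non-cell receives the filler with these port values and charge 2eₖ, where k is chosen so that the vertex is the head of no φₖ-term.

The completion is coherent. All its terms are at most 1, and every pairwise term whose head is not a cell is 0.

**Lemma 2** *Label each component either by a tiling or by blanks whose bits form a challenge with no answer. Then the completion ℓ is Pareto optimal and max-ordering optimal.*

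*Proof* If there are no cells, all terms are 0. Otherwise the largest term is 1, and no labeling does better. Thus ℓ is max-ordering optimal.

Let ℓ′ ≤ ℓ. By (P1), ℓ′ is coherent. By (P2), its charge at each cell is at most that of ℓ in every coordinate. It suffices to show that these charges are equal.

On a tiled component this holds because a unit vector is a minimal charge. Consider a component labeled by blanks with bits χ. At each of its cells c, the labeling ℓ′ has either the same blank or a tile with bit χ(c). A tile and a blank cannot share a wire. By connectedness, ℓ′ uses only blanks or only tiles on this component. In the second case it would answer χ, which is impossible. ∎

**Lemma 3** *If every challenge of every component has an answer, then every Pareto optimal labeling restricts to a tiling on each component.*

*Proof* Let ℓ be Pareto optimal. At each cell c, choose an index k(c) at which its charge is positive. Set χ(c) = 0 if k(c) ≤ 2, and χ(c) = 1 otherwise.

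Take tilings that answer χ, and adjust them so that the charge at c is the unit vector with index k(c). Their completion ℓ′ satisfies ℓ′ ≤ ℓ by (P2). Hence the two labelings give every term the same value. By (P1), ℓ is coherent. By (P2), its charge at each cell is a unit vector, so each cell carries a tile. ∎

### 4.2 Complexity Guarantees

We prove a lower bound for Pareto optimality, a matching upper bound, and a comparison with the other optimality concepts.

**Theorem 4.1** *Search(R) reduces to Pareto(Γ_R). The reduction makes one call, on a rectangular 8-connected pixel grid with one term per pixel and one term per edge.*

*Proof* Given w of length n, let T = T(n), and take the vertices (i, j) with −1 ≤ i ≤ T+1 and −1 ≤ j ≤ T. Make (i, j) the head of terms φ₁, φ₂, φ₃, φ₄ from (i−1, j), (i, j−1), (i−1, j−1), (i+1, j−1), respectively, whenever those vertices exist. The cells are the vertices with 0 ≤ i, j ≤ T, and they form one component.

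Use unary terms to prescribe the types ▷, w₁, …, wₙ, #, …, # on the cells (0, 0), …, (T, 0). Prescribe side on the cells (0, j) with j > 0, and inner on all other vertices.

In any tiling, induction on i + j shows that all cells are awake and that their contents on N form the table of an input row spelling w. The entry (T, T) is not rejecting. By Lemma 1, the bottom row therefore contains a witness for w.

Now suppose that w has a witness. Let χ be any challenge, extended by 0 outside the cells. Give the ports of cell (i, j) the bits

- W: (χ(i−1, j), χ(i, j), χ(i−1, j−1)),
- E: (χ(i, j), χ(i+1, j), χ(i, j−1)),
- S: (χ(i, j−1), χ(i, j), χ(i−1, j−1)),
- N: (χ(i, j), χ(i, j+1), χ(i−1, j)).

These agree along wires and satisfy (T1) with b = χ(i, j). Take the signals from the table of an input row containing the witness, with the signals entering from non-cells off. Let all colors be 1. The result is a tiling that answers χ.

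By Lemma 3, every Pareto optimal labeling then contains a witness in its bottom row. The reduction reads that row and runs the verifier. If it obtains no witness, it answers "none". ∎

We turn to arbitrary instances. A component is *regular* if it has the following three properties.

**(G1)** No two distinct cells have their W ports on the same wire. The same holds for each of E, S and N.

Under (G1), let λ(c) be the cell whose E port shares a wire with the W port of c. Let δ(c) be the cell whose N port shares a wire with the S port of c. Both maps are partial and injective.

**(G2)** δ(λ(c)) = λ(δ(c)) whenever both sides are defined.

**(G3)** No cell carries the unary function for the type color, or two different unary functions.

**Lemma 4** *For a component that is not regular, a challenge with no answer can be found in polynomial time.*

*Proof* If (G1) fails for cells c ≠ c′, then (T1) gives them the same bit in every tiling. The challenge that is 1 only at c has no answer.

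Suppose that (G1) holds and that d = δ(λ(c)) differs from d′ = λ(δ(c)). In every tiling,

b(d) = N₁(d) = S₁(λ(c)) = E₃(λ(c)) = W₃(c),

b(d′) = E₁(d′) = W₁(δ(c)) = N₃(δ(c)) = S₃(c).

Since W₃(c) = S₃(c), the challenge that is 1 only at d has no answer.

If (G3) fails at c, no tile with bit 1 makes all unary terms at c vanish. The challenge that is 1 only at c has no answer. ∎

In a regular component, the *prescribed type* of a cell is t if the cell carries ψₜ, and idle if it carries no unary term. We define the *forced* cells as the least set closed under the following rules, in which all types are the prescribed ones.

1. A cell of type ▷ is forced. We call it an *origin*.
2. A cell c of type 0, 1 or # is forced if λ(c) is forced and has a type in A.
3. A cell c of type side is forced if δ(c) is forced and has type ▷ or side.
4. A cell c of type inner is forced if λ(c) is forced and has type side or inner, and δ(c) is forced and has type 0, 1, # or inner.

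**Lemma 5** *In a regular component, the forced cells can be given distinct addresses (o, i, j) in polynomial time, with o an origin and i, j ≥ 0. A cell c with address (o, i, j) has the following properties.*

- *If i = j = 0, then c = o. Otherwise its type is in {0, 1, #} when j = 0, side when i = 0, and inner when i, j > 0.*
- *If i > 0, then λ(c) is forced and has address (o, i−1, j).*
- *If j > 0, then δ(c) is forced and has address (o, i, j−1).*

*Proof* We assign addresses in the order in which cells become forced. An origin o receives (o, 0, 0). Under rule 2, λ(c) has an address (o, i, 0), and c receives (o, i+1, 0). Rule 3 is symmetric.

Under rule 4, λ(c) has an address (o, i, j) with j > 0, and δ(c) has an address (o′, i′, j′) with i′ > 0. By induction, δ(λ(c)) and λ(δ(c)) exist and have addresses (o, i, j−1) and (o′, i′−1, j′). They are the same cell by (G2). Hence δ(c) has address (o, i+1, j−1), and we give c the address (o, i+1, j).

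Distinctness follows by induction on i + j, since λ and δ are injective. ∎

For an origin o, let Y(o) be the set of pairs (i, j) for which (o, i, j) is an address. By Lemma 5, this set is closed under decreasing either coordinate in ℕ². The types along its bottom row are the letters of an input row. We call o *full* if this row spells a word w and (T(|w|), T(|w|)) ∈ Y(o). In that case, w is the *word* of o.

**Algorithm 2:** Labeling with an oracle for Search(R)

```
foreach component Z do
    if Z is not regular then
        label Z by blanks, using the challenge of Lemma 4
    else
        call Search(R) on the word of every full origin of Z
        if some answer is "none" then
            label Z by blanks with bit 0
        else
            label Z by a tiling built from the witnesses
Return the completion.
```

**Theorem 4.2** *MaxPareto(Γ_R), on arbitrary instances, reduces to Search(R).*

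*Proof* We show that Algorithm 2 meets the hypothesis of Lemma 2. Lemma 4 covers components that are not regular, so let Z be regular.

In any tiling of Z, each forced cell has its prescribed type, because it carries a unary term. By induction over rules 1–4, it is awake. By Lemma 5 and (T2), the contents on N at the addresses (o, i, j) are the entries s(i, j) of a table for the bottom row of Y(o). If o is full, Lemma 1 implies that its word has a witness. Thus, after an answer "none", Z has no tiling and the all-zero challenge has no answer.

Suppose instead that all calls return witnesses. For each origin, choose the bits uᵢ of its input row. Use the witness for u₁…uₙ if the origin is full, and use 0 in all remaining cases and positions. By Lemma 1, the table has no rejecting entry in Y(o).

Give each cell its prescribed type and charge e₁. Set all port bits to 0 and all colors to 1. A forced cell with address (o, i, j) sends signals on N and E, with its type as sender. The content on N is s(i, j). The content on E is (□, □) if j = 0, and (s(i−1, j−1), s(i, j−1)) otherwise.

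By (G1), each wire receives at most one of these signals. Let all other wires carry the signal off, and let every port copy its wire.

The condition for a cell to be awake is now exactly the premise of one of rules 1–4. Hence the awake cells are exactly the forced cells. Their contents satisfy (T2) by Lemma 5, and the other cells have their signals on E and N off. Condition (T1) holds because all bits are 0, and (T3) does not apply by (G3). We have constructed a tiling.

Apart from the oracle calls, all steps take polynomial time. ∎

To compare with Algorithm 1, we also use a rescaled family Γ′_R. It is obtained from Γ_R by multiplying φ₃ and φ₄ by 3 and adding 7 to every unary function. This does not change which labelings are Pareto optimal.

**Theorem 4.3** *The following hold for every NP relation R.*

1. *For Γ_R, a max-ordering optimal labeling can be found in linear time.*
2. *For Γ_R, it is NP-hard to find a Lex-MO optimal labeling, or to minimize the p-norm of the terms for any fixed 1 ≤ p < ∞.*
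3. *MaxPareto(Γ′_R) is equivalent to Search(R), but finding any labeling that Algorithm 1 can return for Γ′_R is NP-hard.*

*Proof* For the first part, label all cells by blanks and take the completion, in which every port is ⊥. It is max-ordering optimal, as in Lemma 2.

For the second part, we reduce from 3-colorability. Orient the edges of a graph H arbitrarily. Create a vertex z, and for each vertex a of H create vertices a⁻, a⁺ with the term φ₁(a⁻, a⁺). For each edge from a to a′, create a vertex c with the terms

φ₁(a⁻, c), φ₁(c, a′⁺), φ₂(z, c), φ₃(z, c), φ₄(z, c),

and with the unary term for the type color. The cells correspond to the edges of H. The ports W and E of a cell lie on the wires belonging to the two ends of its edge.

By (T3), a tiling yields a proper 3-coloring. Conversely, a proper 3-coloring yields a tiling with all bits 0 and all signals off, in which each cell may have either charge e₁ or e₂.

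Suppose that H is 3-colorable, and let ℓ\* be the completion of such a tiling. It has one term of value 1 per cell, and all its other terms are 0. Every labeling has at least one positive term per cell. Hence every optimum in the second part has the same multiset of values as ℓ\*. By (P1) and (P2), it restricts to a tiling and so yields a 3-coloring.

For the third part, Theorem 4.1 gives one reduction. For the other, suppose first that the instance has a unary term. The output of Algorithm 2 then has largest rescaled value 7, which is optimal. If there is no unary term, tile all cells by the idle tile with charge e₁, all bits 0, all signals off and all colors 1. The completion is Pareto optimal by Lemma 2. Its largest rescaled value is 1 if there is a cell, and all its terms are 0 otherwise. It is therefore max-ordering optimal too.

Finally, run Algorithm 1 on the rescaled instance of a 3-colorable graph H. It accepts all constraints of value 9, since ℓ\* satisfies them. It therefore rejects all constraints of value 7. It then accepts all constraints of values 6, 3 and 2, again because ℓ\* satisfies them.

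The output thus has matching ports, respects the prescribed types, and has charge e₁, e₂ or e₁ + e₂ at each cell. If some cell were blank, the completion of a tiling from a 3-coloring, with charges chosen below these, would improve a term without worsening any. The output is Pareto optimal, so it is a tiling and yields a 3-coloring. ∎

### 4.3 Summary of the Main Results

A solution to MaxPareto(Γ_R) also solves Pareto(Γ_R). Theorems 4.1 and 4.2 therefore give the following.

**Corollary 4.1** *For every NP relation R, the problems Search(R), Pareto(Γ_R) and MaxPareto(Γ_R) are polynomial-time equivalent.*

**Table 1** Complexity of the optimality guarantees for Γ_R

| Guarantee | Complexity |
|---|---|
| Max-ordering | Linear time |
| Pareto | Equivalent to Search(R) |
| Max-ordering and Pareto | Equivalent to Search(R) |
| Lex-MO | NP-hard |

If R is empty, the guarantee of Algorithm 1 can be achieved for Γ′_R in polynomial time. By Theorem 4.3, running Algorithm 1 itself is NP-hard, however its ties are broken and its tests are implemented. The next two sections ask whether a better pattern could close this gap.

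## 5 Case Study 1: Intermediate Complexity and Undecidability

Call Γ *tractable* if Pareto(Γ) is solvable in polynomial time. All results of Sections 5 and 6 also hold, with the same proofs, if Pareto is replaced by MaxPareto throughout.

Corollary 4.1 provides families equivalent to integer factoring and to finding graph isomorphisms. To rule out a dichotomy assuming only P ≠ NP, we use Ladner's construction [13, proof of Theorem 1]. For every decidable language B ∉ P, it gives a set Λ ⊆ ℕ, decidable in polynomial time from unary input, such that

B_Λ = {w ∈ B : |w| ∈ Λ}

is not in P and B does not reduce to B_Λ.

**Corollary 5.1** *If P ≠ NP, there is a family Γ with values in {0, 1, 2} for which Pareto(Γ) is neither polynomial nor NP-hard.*

*Proof* Let B consist of the pairs of a Boolean formula and a partial assignment that extends to a satisfying assignment. Encode the partial assignment with two bits per variable, so that fixing a variable preserves the length. This language is NP-complete.

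Take Λ as above. Let (w, u) ∈ R if |w| ∈ Λ and u is a satisfying extension for w. By fixing variables one at a time, Search(R) is equivalent to deciding B_Λ. Now apply Corollary 4.1. ∎

By Proposition 2.1, three is the least number of values for which this can happen.

**Corollary 5.2** *If P ≠ NP, neither the tractable families nor the intractable families form a recursively enumerable set. This remains true for families with values in {0, 1, 2}.*

*Proof* Given a Turing machine M, let R contain the pairs (F, u) such that u satisfies the formula F and M halts on empty input within |F| steps. If M never halts, R is empty. Otherwise Search(R) is NP-hard. Thus Γ_R is tractable exactly when M never halts.

Now require instead that M does not halt within |F| steps. The resulting family is intractable exactly when M never halts. Both families are computable from M, and the non-halting machines are not recursively enumerable. ∎

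Consequently, if P ≠ NP, every sufficient condition for tractability that is checked by a finite certificate misses some tractable family.

## 6 Case Study 2: One Algorithm for All Tractable Families

A general algorithm might cover all tractable families without recognizing them. We consider algorithms that receive both Γ and an instance, and we allow their polynomial time bounds to depend on Γ.

One option is an algorithm that is always fast and is correct in the tractable cases, as in [7] for CSPs.

**Corollary 6.1** *If P ≠ NP, no algorithm runs in polynomial time for every fixed Γ and solves Pareto(Γ) for every tractable Γ.*

*Proof* A family would be intractable exactly when the algorithm errs on one of its instances. Errors can be found by exhaustive search, so the intractable families would be recursively enumerable. This contradicts Corollary 5.2. ∎

The other option is an algorithm that, like Algorithm 1, is always correct.

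**Definition 6.1** An algorithm is *universal* if it solves Pareto(Γ) for every Γ and runs in polynomial time for each tractable Γ.

A *proof system* is a polynomial-time function whose range is the set of propositional tautologies. It is *p-optimal* if the proofs of every other system can be translated into it in polynomial time. Such systems are conjectured not to exist [14].

Call a set of tautologies *easy* if it belongs to P. Krajíček and Pudlák [14] and Sadowski [15] proved that the following are equivalent.

- A p-optimal proof system exists.
- Some algorithm decides the tautologies and, on tautologies, is at most polynomially slower than each other algorithm deciding them.
- The easy sets are exactly the languages of some computable list of polynomially clocked machines.

We use the following form of this condition.

**(†)** Some algorithm decides the tautologies and runs in polynomial time on each easy set.

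The second statement implies (†), by comparison with an algorithm that first tests membership in the easy set. Conversely, (†) implies the third statement: list the intersections of all polynomially clocked machines with all polynomially clocked versions of the algorithm in (†).

**Theorem 6.1** *A universal algorithm exists if and only if a p-optimal proof system exists.*

*Proof* In both directions we interleave infinitely many processes, as in Levin's universal search [16]. Round r runs the first r processes for r steps each. This slows any fixed process only polynomially.

Suppose that a universal algorithm exists. Enumerate the polynomially clocked machines M₁, M₂, …. Let Rₖ contain the pairs (F, u) such that Mₖ accepts the formula F and u falsifies F.

On input F, process k stops without an answer unless Mₖ accepts F. Otherwise it solves Search(Rₖ) on F, using Theorem 4.1 and the universal algorithm. It declares F a tautology exactly when there is no witness. Every answer is correct, and some process answers, since some Mₖ accepts everything.

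If Mₖ decides an easy set, then Rₖ is empty. Its family is tractable by Theorem 4.2, so process k takes polynomial time on that set. This proves (†).

Conversely, assume (†). Optimality of a labeling ℓ for an instance I is a coNP property. Hence we can compute in polynomial time a formula F(Γ, I, ℓ) that is a tautology exactly when ℓ is optimal. By conjoining a trivially true formula that encodes (Γ, I, ℓ), we make this triple recoverable from the formula in polynomial time.

Process k runs the k-th Turing machine on I. If it obtains a labeling ℓ, it tests F(Γ, I, ℓ) with the algorithm of (†), and returns ℓ if the test succeeds. Every answer is correct, and a process that performs exhaustive search eventually answers.

If a machine M solves Pareto(Γ) in polynomial time, then the formulas F(Γ, I, M(I)), over all instances I, form an easy set. Indeed, membership is decided by recovering I and recomputing the formula. The process that runs M therefore takes polynomial time. ∎

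## 7 Conclusions

We have studied the reach of the Pareto guarantee of [1] for fixed finite families of terms. With two values per term, the greedy pattern is efficient unless the guarantee is NP-hard to attain. With three values, attaining it can have the complexity of any NP search problem. If P ≠ NP, no checkable condition describes all tractable families. An always-correct pattern that is efficient on all of them exists exactly when p-optimal proof systems do.

The label set of our construction is large and depends on the search problem. For two labels and pairwise terms, every test in Algorithm 1 is a 2-satisfiability problem, so all families are tractable. We leave open whether intermediate complexity occurs with three labels and pairwise terms, or with two labels and terms of higher order.
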